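\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

\title{Compensated quotient-difference algorithm: backward error analysis, sharper bounds and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Barrio, Jiang and Cheng bounded the relative error of the compensated quotient-difference ({\tt Compqd}) algorithm on $N+1$ coefficients by $u+\mathcal O(N^2u^2)\Psi\cond$. Here $u$ is the rounding unit, $\Psi$ depends on the unknown errors, and $\cond$ is defined by a recursion. We show that $\cond$ can be exponentially large for well-conditioned data, and we replace it by condition numbers of the problem itself. We assume that there is no underflow or overflow and that the first column is accurate to $\mathcal O(u^2)$.

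For Stieltjes moments that keep their positivity under relative perturbations of order $N^2u^2$, the algorithm is componentwise backward stable. Its relative error is at most $u+\mathcal O(Nu^2)\kappa$, where $\kappa$ is the exact componentwise condition number. For coefficients of any sign, the error is at most $u+\mathcal O(N^3K^3u^2)$ whenever the second term is small, where $K$ measures the conditioning of the Hankel blocks. In the model of local errors that we use, neither the factor $N$ in the first bound nor the exponent of $K$ in the second can be reduced. For independent bounded coefficients with bounded densities, $\mathcal O(\log N)$ bits give full accuracy with high probability, whereas the earlier bound needs at least about $N/2$ bits.
\end{abstract}

\section{Introduction}

Rutishauser's quotient-difference ({\tt qd}) algorithm \cite{Rut} converts a power series into a continued fraction by means of two rhombus rules. It is a classical tool for Pad\'e approximation, orthogonal polynomials and the location of poles \cite{Bre,Hen}. Its sensitivity to rounding has long been known: the propagation of errors in recurrences of this type was studied by Wynn \cite{Wynn}, and the ill-conditioning of computations that start from moments by Gautschi \cite{Gau}.

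To reduce the loss of accuracy, Du, Barrio, Jiang and Cheng \cite{DBJC} designed the compensated algorithm {\tt Compqd}. Their main result \cite[Theorem 5 and Corollary 2]{DBJC} bounds the relative error in $q_{m+1}^{(n)}$ by
\begin{equation}\label{old}
u+\Psi_m\,\gamma_{11m+2}\,\gamma_{11m+3}\,\cond(q_{m+1}^{(n)}),\qquad \gamma_k=\frac{ku}{1-ku},
\end{equation}
and similarly for $e_m^{(n)}$. We know of no later improvement. The factor $\Psi_m\ge1$ is defined through the errors actually committed. The number $\cond$ is obtained by propagating absolute values through the table, so it ignores all cancellation between errors. Hence (\ref{old}) does not tell whether the algorithm loses more accuracy than the data force it to lose.

Stability results are available for several other methods. The differential form of the progressive scheme has high relative accuracy \cite{FP}, but it starts from a diagonal of the table and not from the series. There are stable look-ahead methods for Pad\'e approximants and formal orthogonal polynomials \cite{Bec,CJL,CM}, and stable fast factorizations of Hankel matrices \cite{OS}. Closer in spirit to our work are the analyses of power series inversion \cite{NV}, of Thiele fractions with positive parameters \cite{BBL}, and of the Lanczos process through perturbed moments \cite{CT}. None of these treats the column-by-column {\tt qd} algorithm.

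In this paper we move the rounding errors into the data $c_0,\dots,c_N$, one diagonal at a time. This gives two bounds for the relative error of {\tt Compqd} that contain neither $\Psi_m$ nor $\cond$:
\[
u+\mathcal O(Nu^2)\,\kappa\quad\text{for Stieltjes moments},\qquad
u+\mathcal O(N^3u^2)\,K^3\quad\text{for arbitrary signs}.
\]
Here $\kappa$ is the componentwise condition number of the computed entry, and $K$ bounds the condition numbers of the Hankel blocks. The first bound requires the moments to keep their positivity under relative changes of order $N^2u^2$. The second requires $N^3K^3u^2$ to be small. Both have explicit constants and come with a backward error bound.

The gain over (\ref{old}) can be exponential. There are Stieltjes moments with $\kappa<7$ and $\cond\ge3^m$, and $\cond\ge4^{m-o(m)}$ holds for \emph{every} family of data for which $K$ grows polynomially. For data covered by neither bound, we remove $\Psi_m$ and one factor $m$ from (\ref{old}), provided that $N^2u^2\cond$ is small throughout the table.

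Section \ref{s2} fixes the notation. Section \ref{s3} analyzes the inner loop and Section \ref{s4} the whole table. Section \ref{s5} states the bounds for {\tt Compqd}. Section \ref{s6} discusses their sharpness, compares them with (\ref{old}), and applies them to continued fractions and to random data.

\section{Preliminaries}\label{s2}

We recall the algorithm (Subsection \ref{s21}), define the condition numbers (Subsection \ref{s22}) and list the classical identities that we need (Subsection \ref{s23}).

\subsection{The quotient-difference algorithm}\label{s21}

Let $c=(c_0,\dots,c_N)$ be real, with $N\ge2$. Its \emph{Hankel blocks} are the matrices
\[
H_j^{(k)}=(c_{k+r+s})_{r,s=0}^{j},\qquad j,k\ge0,\quad k+2j\le N.
\]
We call $c$ \emph{normal} if all its blocks are nonsingular, and \emph{positive} if they are all positive definite. The moments of a positive measure on $(0,\infty)$ with infinite support (Stieltjes moments) form a positive sequence.

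The {\tt qd} table of a normal sequence is given by $e_0^{(k)}=0$, $q_1^{(k)}=c_{k+1}/c_k$ and
\begin{equation}\label{rules}
e_j^{(k)}=q_j^{(k+1)}-q_j^{(k)}+e_{j-1}^{(k+1)},\qquad
q_{j+1}^{(k)}=q_j^{(k+1)}e_j^{(k+1)}/e_j^{(k)}.
\end{equation}
\emph{Diagonal $k$} consists of the $N-k$ entries $q_1^{(k)},e_1^{(k)},q_2^{(k)},\dots$, which are all nonzero. We write $x$ for the last entry of diagonal $0$. Thus $x=e_m^{(0)}$ if $N=2m$, and $x=q_{m+1}^{(0)}$ if $N=2m+1$. It is enough to study $x$, because every entry beyond the first column plays this role for the coefficients on which it depends.

\subsection{Basic notations}\label{s22}

The arithmetic is binary with rounding to nearest, $u\le2^{-10}$, and no underflow or overflow occurs. Rounding is denoted by $fl$, and rounded operations by $\oplus,\ominus,\otimes,\oslash$.

The numbers $\cond\ge1$ of \cite[Definition 2]{DBJC} are given by $\cond(q_1^{(k)})=1$ and
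\begin{align*}
|e_j^{(k)}|\cond(e_j^{(k)})&=|q_j^{(k+1)}|\cond(q_j^{(k+1)})+|q_j^{(k)}|\cond(q_j^{(k)})+|e_{j-1}^{(k+1)}|\cond(e_{j-1}^{(k+1)}),\\
\cond(q_{j+1}^{(k)})&=\cond(q_j^{(k+1)})+\cond(e_j^{(k+1)})+\cond(e_j^{(k)}),
\end{align*}
where terms with $e_0$ are omitted. We write $\cond_{\max}$ for their maximum over the table. The following quantities describe the problem and do not refer to any algorithm.

\begin{definition}
For a normal sequence $c$ and an entry $y$ of its table, let
\[
\kappa(y)=\sum_{i=0}^N\Big|\frac{c_i}{y}\frac{\partial y}{\partial c_i}\Big|,\qquad
\Lambda=\max_{j,k}\|(H_j^{(k)})^{-1}\|_2,\qquad K=\|c\|_1\Lambda\ge1.
\]
For a positive sequence $c$, let $\rho\in(0,1]$ be the supremum of all $\eta$ such that every sequence $b$ with $|b_i-c_i|\le\eta c_i$ for all $i$ is positive.
\end{definition}

Differentiating (\ref{rules}) shows that $\kappa(y)\le2\cond(y)$.

\subsection{Formal orthogonal polynomials}\label{s23}

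The following facts are classical \cite{Bre,Hen}. Let $c$ be normal, and define linear functionals by $L_k(z^i)=c_{k+i}$. For $k+2j-1\le N$ there is a unique monic polynomial $P_j^{(k)}$ of degree $j$ with $L_k(z^rP_j^{(k)})=0$ for $r<j$. For $k+2j\le N$ put
\[
h_j^{(k)}=L_k\big((P_j^{(k)})^2\big)=\det H_j^{(k)}/\det H_{j-1}^{(k)},\qquad \det H_{-1}^{(k)}=1.
\]
Then
\begin{gather}
q_j^{(k)}=h_{j-1}^{(k+1)}/h_{j-1}^{(k)},\qquad e_j^{(k)}=h_j^{(k)}/h_{j-1}^{(k+1)},\label{qh}\\
P_j^{(k)}=zP_{j-1}^{(k+1)}-q_j^{(k)}P_{j-1}^{(k)},\qquad
P_j^{(k+1)}=P_j^{(k)}-e_j^{(k)}P_{j-1}^{(k+1)}.\label{lax}
\end{gather}
We identify a polynomial with its vector of coefficients, padded with zeros when necessary, and we drop the superscript when $k$ is fixed. Orthogonality gives
\begin{equation}\label{inv}
H_j^{-1}=\sum_{l=0}^j\frac{P_lP_l^T}{h_l},\qquad
\frac{\partial h_j}{\partial c_{k+i}}=\text{coefficient of $z^i$ in }P_j^2 .
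\end{equation}
The recurrence $zP_j=P_{j+1}+\alpha_jP_j+\beta_jP_{j-1}$ has the coefficients
\begin{equation}\label{ab}
\alpha_{j-1}=q_j^{(k)}+e_{j-1}^{(k)},\qquad \beta_j=q_j^{(k)}e_j^{(k)}=h_j/h_{j-1}.
\end{equation}
We call the $N-k$ numbers $\alpha_0,\beta_1,\alpha_1,\dots$ the \emph{parameters of level $k$}. For $k\ge1$ the rules (\ref{rules}) become
\begin{equation}\label{up}
e_j^{(k-1)}=\alpha_{j-1}-q_j^{(k-1)},\qquad q_{j+1}^{(k-1)}=\beta_j/e_j^{(k-1)}.
\end{equation}
Finally, let $J$ be the infinite tridiagonal matrix with $J_{jj}=\alpha_j$, $J_{j,j-1}=\beta_j$ and $J_{j,j+1}=1$, the missing parameters being set to $1$. Then
\begin{equation}\label{mom}
c_{k+i}=c_k\,(J^i)_{00},\qquad 0\le i\le N-k.
\end{equation}
Conversely, if moments are defined by (\ref{mom}) from $c_k\ne0$ and parameters with all $\beta_j\neq0$, then these parameters are their recurrence coefficients. Note that $(J^i)_{00}$ is a polynomial in the parameters, of degree at most $i$, with nonnegative coefficients (it is a sum over lattice paths \cite{Fla}).

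\section{Error analysis for the inner loop}\label{s3}

We treat {\tt qd} and {\tt Compqd} in one model.

\begin{definition}\label{model}
An \emph{$\eps$-table} of $c$ is generated by $\wh e_0^{(k)}=0$, $\wh q_1^{(k)}=(1+\delta)c_{k+1}/c_k$ and
\begin{align*}
\wh e_j^{(k)}&=(1+\delta)\wh q_j^{(k+1)}-(1+\delta)\wh q_j^{(k)}+(1+\delta)\wh e_{j-1}^{(k+1)},\\
\wh q_{j+1}^{(k)}&=(1+\delta)\,\wh q_j^{(k+1)}\wh e_j^{(k+1)}/\wh e_j^{(k)},
\end{align*}
where each occurrence of $\delta$ is a separate number in $[-\eps,\eps]$. The table \emph{breaks down} if a divisor vanishes. Otherwise $\wh x$ denotes the last entry of its diagonal $0$.
\end{definition}

The standard {\tt qd} algorithm, run on the rounded coefficients, produces a $\gamma_3$-table.

The {\tt Compqd} algorithm stores two floating-point numbers for each entry. We call $(y_h,y_l)$ a \emph{pair} if $|y_l|\le4u|y_h|$, and its \emph{value} is $y=y_h+y_l$. The algorithm uses the error-free transformations recalled in \cite[Theorems 1 and 2]{DBJC}. The routines {\tt TwoSum} and {\tt TwoProd} return a rounded result and its exact error. The routine ${\tt DivRem}(a,b)$ returns $t=a\oslash b$ and the exact remainder $a-tb$, whose modulus is at most $u|a|$. The routine ${\tt FastTwoSum}(g,w)$ returns $y_h=g\oplus w$ and $y_l=(g\ominus y_h)\oplus w$, and it is error-free if $|g|\ge|w|$ \cite{Dek}.

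Our low parts are the negatives of the compensated terms of \cite[Algorithm 2]{DBJC}. In this notation the \emph{sum step} of that algorithm computes $A-B+C$ by
\begin{gather*}
[s,\mu_1]={\tt TwoSum}(A_h,-B_h),\qquad [g,\mu_2]={\tt TwoSum}(s,C_h),\\
w=A_l\ominus B_l\oplus C_l\oplus\mu_1\oplus\mu_2,
\end{gather*}
and the \emph{product step} computes $AX/Y$ by
\begin{gather*}
[t,\mu_3]={\tt DivRem}(X_h,Y_h),\qquad [g,\mu_4]={\tt TwoProd}(t,A_h),\\
w=(A_l\otimes X_h\oplus X_l\otimes A_h\ominus Y_l\otimes g\oplus\mu_3\otimes A_h\oplus\mu_4\otimes Y_h)\oslash Y_h.
\end{gather*}
Both steps return ${\tt FastTwoSum}(g,w)$. Cancellation in the sum step may give $|g|<|w|$. This case is studied in \cite{JZ}; a crude bound is enough here.

\begin{lemma}\label{fts}
For all floating-point numbers $g,w$, the output of ${\tt FastTwoSum}(g,w)$ is a pair whose value differs from $g+w$ by at most $2u|w|$.
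\end{lemma}

\begin{proof}
This is clear if $|g|\ge|w|$ or if $g+w$ is a floating-point number. Otherwise Sterbenz's lemma gives $|w|/2\le|g+w|\le2|w|$, and so $|w|/2\le|y_h|\le2|w|$. Let $r=g+w-y_h$. Then $|r|\le u|y_h|$, and
\[
y_l=\big(r+\delta_1(r-w)\big)(1+\delta_2),\qquad|\delta_1|,|\delta_2|\le u.
\]
Hence $|y_l|\le(1+u)(3+u)u|y_h|\le4u|y_h|$ and $|y_l-r|\le u|r|+u(1+u)(|r|+|w|)\le2u|w|$.
\end{proof}

\begin{lemma}\label{local}
If the inputs are pairs, and $Y\ne0$ in the product step, then the output is a pair. Both its value and the number $g+w$ differ from the exact result by at most $40u^2(|A|+|B|+|C|)$ in the sum step, and by at most $170u^2|AX/Y|$ in the product step.
\end{lemma}

\begin{proof}
For the sum step, put $R=|A_h|+|B_h|+|C_h|$. The exact sum of the five terms of $w$ is $A-B+C-g$, and their moduli add up to at most $6.1uR$. So the error of $g+w$ is at most $6.1\gamma_4uR$. Lemma \ref{fts} adds at most $12.2(1+\gamma_4)u^2R$. The total is below $37u^2R$, and $(1-4u)R\le|A|+|B|+|C|$.

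For the product step, put $R=|A_hX_h|$ and
\[
V=A_lX_h+X_lA_h-Y_lg+\mu_3A_h+\mu_4Y_h .
\]
Since $|gY_h|\le(1+u)^2R$, the moduli of these five terms add up to at most $14.1uR$. Therefore $|w-V/Y_h|\le14.1\gamma_6uR/|Y_h|\le86u^2R/|Y_h|$. The identities $tY_h+\mu_3=X_h$ and $g+\mu_4=tA_h$ give $AX-gY=V+A_lX_l$, so
\[
\Big|\frac{AX}{Y}-g-\frac V{Y_h}\Big|=\frac{|A_lX_l-VY_l/Y_h|}{|Y|}\le\frac{73u^2R}{|Y_h|}.
\]
It remains to note that $R/|Y_h|\le1.02|AX/Y|$, and that {\tt FastTwoSum} is error-free here because $|w|\le|g|$.
\end{proof}

\noindent\textbf{Standing assumption.} The first column is supplied as pairs with relative error at most $200u^2$.
\smallskip

This is weaker than the bound $\gamma_2^2$ used in \cite[Eq.~(41)]{DBJC}. By Lemma \ref{local}, it can be met by applying the product step, with $A=1$, to the double-double roundings of $c_{k+1}$ and $c_k$.

Under this assumption, the values computed by {\tt Compqd} form an $\eps$-table with $\eps=200u^2$. This remains true if the last entry is replaced by its $g+w$. If a run met a zero divisor, then setting the unused $\delta$'s to zero would give an $\eps$-table that breaks down. It is therefore enough to study $\eps$-tables.

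\section{Error analysis of the complete table}\label{s4}

\subsection{An a priori bound in terms of $\cond$}

We begin with a refinement of the induction in \cite{DBJC}.

\begin{theorem}\label{thA}
Let $c$ be normal and $4N^2\eps\cond_{\max}\le1$. Then no $\eps$-table breaks down, and $|\wh x-x|\le2N\eps\cond(x)|x|$.
\end{theorem}

\begin{proof}
We show by induction on $l$ that the $l$-th entry $y$ of any diagonal has relative error at most $2l\eps\cond(y)$. This is less than $1$, so $\wh y\ne0$. The case $l=1$ is clear.

In a sum, an operand $y'$ multiplied by $1+\delta$ has relative error at most $2(l-1)\eps\cond(y')+2\eps\le2l\eps\cond(y')$. The claim follows from the definition of $\cond(y)$.

In a product, let $s$ be $\eps$ plus the relative errors of the three operands. Then $s\le(2l-1)\eps\cond(y)\le1/(2N)$, and the relative error is at most $s/(1-s)\le2l\eps\cond(y)$.
\end{proof}

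\subsection{Moving the rounding errors into the data}\label{s42}

By (\ref{up}), an error made on diagonal $k-1$ acts as a change in one parameter of level $k$. Formula (\ref{mom}) converts that change into a change of the data.

To make this precise, fix the $\delta$'s of an $\eps$-table. The order of evaluation does not affect the table, so we generate it diagonal by diagonal, from $N-1$ to $0$. We update a sequence $b$ at the same time. Initially
\begin{equation}\label{init}
b_0=c_0,\qquad b_{k+1}=b_k\,\wh q_1^{(k)}.
\end{equation}
For $k=N-1,\dots,1$ we run through the parameters $\alpha_0,\beta_1,\alpha_1,\dots$ of level $k$ of $b$, and replace them one at a time by
\[
\wh\alpha_{j-1}=\wh q_j^{(k-1)}+\wh e_j^{(k-1)},\qquad \wh\beta_j=\wh q_{j+1}^{(k-1)}\,\wh e_j^{(k-1)}.
\]
After each replacement we keep $b_0,\dots,b_k$ and recompute $b_{k+1},\dots,b_N$ from (\ref{mom}). We call this a \emph{move}. There are $N(N-1)/2$ moves.

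\begin{lemma}\label{moves}
Suppose that all the sequences produced so far are normal, and that the next move is at level $k$. Then:
\begin{itemize}
\item[(i)] Diagonal $k$ of the $\eps$-table is the exact diagonal $k$ of the sequence with which level $k$ began. The entries already generated on diagonal $k-1$ are exact entries for the current sequence.
\item[(ii)] The next move involves no division by zero, and it satisfies
\[
|\wh\alpha_{j-1}-\alpha_{j-1}|\le\eps\big(|\wh q_j^{(k)}|+|\wh e_{j-1}^{(k)}|+|\wh q_j^{(k-1)}|\big)
\quad\text{or}\quad|\wh\beta_j-\beta_j|\le\eps|\beta_j|.
\]
\end{itemize}
If all the sequences are normal, then diagonal $0$ of the $\eps$-table is the exact diagonal $0$ of the last sequence, which we denote by $\wh c$.
\end{lemma}

\begin{proof}
We use induction on the moves. The first assertion of (i) holds for $k=N-1$ by (\ref{init}). Assume it for $k$. By (\ref{ab}), the parameters not yet replaced are $\alpha_{j-1}=\wh q_j^{(k)}+\wh e_{j-1}^{(k)}$ and $\beta_j=\wh q_j^{(k)}\wh e_j^{(k)}$. Definition \ref{model} then gives the inequalities in (ii).

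The numbers $b_0,\dots,b_k$ still have their initial values, so diagonal $k-1$ of $b$ begins with $\wh q_1^{(k-1)}$. By (\ref{up}), each move makes one more entry of this diagonal agree with the $\eps$-table and leaves the preceding entries unchanged. In particular, a divisor $\wh e_j^{(k-1)}$ is an entry for a normal sequence when it is needed, so it is nonzero. At the end of the level all of diagonal $k-1$ agrees, which is the first assertion of (i) for $k-1$.
\end{proof}

\subsection{Rounding error bounds for positive sequences}

Let $c$ be positive. By (\ref{qh}), all entries of its table are positive. For $P$ of degree $j$ put $P^*(z)=(-1)^jP(-z)$. By (\ref{lax}),
\begin{equation}\label{star}
P_j^{(k)*}=zP_{j-1}^{(k+1)*}+q_j^{(k)}P_{j-1}^{(k)*}.
\end{equation}
So every $P_j^{(k)*}$ has positive coefficients, and the coefficients of $P_j^{(k)}$ and of its square alternate in sign. Define
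\[
\kappa_j^{(k)}=L_k\big((P_j^{(k)*})^2\big)/h_j^{(k)}\ge1.
\]
By (\ref{inv}), the nonzero numbers $c_i\,\partial\log h_j^{(k)}/\partial c_i$ have sign $(-1)^{i-k}$, and their moduli add up to $\kappa_j^{(k)}$. Hence no cancellation occurs when (\ref{qh}) is differentiated, and
\begin{equation}\label{kap}
\kappa(q_j^{(k)})=\kappa_{j-1}^{(k)}+\kappa_{j-1}^{(k+1)},\qquad
\kappa(e_j^{(k)})=\kappa_j^{(k)}+\kappa_{j-1}^{(k+1)}.
\end{equation}
Moreover, the single direction $\dot c_i=(-1)^ic_i$ attains all these condition numbers:
\begin{equation}\label{alt}
\dot q_j^{(k)}/q_j^{(k)}=-(-1)^k\kappa(q_j^{(k)}),\qquad
\dot e_j^{(k)}/e_j^{(k)}=(-1)^k\kappa(e_j^{(k)}).
\end{equation}

The next lemma is the key estimate. It says that $x$ is at most twice as sensitive to a whole level of parameters as it is to the data.

\begin{lemma}\label{sens}
Let $c$ be positive and $1\le k\le N-1$. Keep $c_0,\dots,c_k$ fixed, and vary the parameters of level $k$ with $|\dot\alpha_j|\le\alpha_j$ and $|\dot\beta_j|\le\beta_j$. Then $|\dot x|\le2\kappa(x)\,x$.
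\end{lemma}

\begin{proof}
We prove that $|\dot y|\le2\kappa(y)y$ for every entry $y$ of the diagonals $k-1,\dots,0$.

\textbf{Step 1: diagonal $k-1$.} Write $q_j,e_j,\kappa_j$ for the quantities with superscript $k-1$. Square (\ref{star}) for this superscript, drop the cross term, whose coefficients are nonnegative, and apply $L_{k-1}$. Since
\[
L_k\big(z(P_{j-1}^{(k)*})^2\big)\ge L_k\big(z(P_{j-1}^{(k)})^2\big)=\alpha_{j-1}h_{j-1}^{(k)},
\]
we get $h_j^{(k-1)}\kappa_j\ge\alpha_{j-1}h_{j-1}^{(k)}+q_j^2h_{j-1}^{(k-1)}\kappa_{j-1}$. Division by $h_{j-1}^{(k)}$ gives
\begin{equation}\label{super}
e_j\kappa_j\ge\alpha_{j-1}+q_j\kappa_{j-1}.
\end{equation}
We claim that $|\dot q_j|\le(1+2\kappa_{j-1})q_j$ and $|\dot e_j|\le2\kappa_je_j$. We have $\dot q_1=0$. If the bound holds for $q_j$, then (\ref{up}), the inequality $q_j<\alpha_{j-1}$ and (\ref{super}) give
\[
|\dot e_j|\le\alpha_{j-1}+q_j+2q_j\kappa_{j-1}\le2e_j\kappa_j,\qquad
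|\dot q_{j+1}|/q_{j+1}\le1+2\kappa_j .
\]
This proves the claim. By (\ref{kap}), the required bound holds on diagonal $k-1$.

\textbf{Step 2: from diagonal $l$ to diagonal $l-1$, for $1\le l\le k-1$.} Now write $Q_j,E_j$ for diagonal $l$ and $q_j,e_j$ for diagonal $l-1$. We regard the latter as a function of the former and of $q_1$. As in the differential {\tt qd} algorithm \cite{FP}, put $d_j=q_j-E_{j-1}$. Then
\begin{equation}\label{dd}
d_1=q_1,\qquad e_j=Q_j-d_j,\qquad d_{j+1}=\frac{E_jd_j}{Q_j-d_j}.
\end{equation}
By induction $d_j>0$, and $d_j$ is nondecreasing in $q_1$ and in each $E_i$, and nonincreasing in each $Q_i$. The same monotonicity holds for $q_j=d_j+E_{j-1}$, and the opposite one for $e_j$.

In the direction (\ref{alt}), $q_1$ and all the $E_i$ move one way, while all the $Q_i$ move the other way. So, for an entry $y$ of diagonal $l-1$, all terms of the chain rule in this direction have the same sign. Dropping the term of $q_1$, we obtain
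\[
\sum_{y'\text{ on diagonal }l}\Big|\frac{\partial\log y}{\partial\log y'}\Big|\,\kappa(y')\le\kappa(y).
\]
In the variation of the lemma, $q_1=c_l/c_{l-1}$ is fixed. The last inequality therefore carries the required bound from diagonal $l$ to diagonal $l-1$.
\end{proof}

We also need to know that $\kappa$ changes little near $c$.

\begin{lemma}\label{near}
Let $c$ be positive. Then $\kappa(x)\le2/\rho$. If $|b_i-c_i|\le\rho c_i/8$ for all $i$, then the value of $\kappa(x)$ at $b$ is at most twice its value at $c$.
\end{lemma}

\begin{proof}
Fix a block $H=H_j^{(k)}$, and let $S=\operatorname{diag}((-1)^r)$. For $0\le\eta<\rho$, the matrix $H-\eta SHS$ is a block of a positive sequence. So $H^{-1}SHS$ has spectral radius at most $1/\rho$. By (\ref{inv}) and the alternation of signs, $|H^{-1}|=SH^{-1}S$ entrywise. Thus $|H^{-1}|H$ is similar to $H^{-1}SHS$.

For any diagonal sign matrix $D$ we have $|H^{-1}DHD|\le|H^{-1}|H$ entrywise, so $H^{-1}DHD$ also has spectral radius at most $1/\rho$. Choosing $D$ with $Dv=|v|$ gives
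\[
\|v\|_*^2:=|v|^TH|v|\le v^THv/\rho\qquad\text{for all }v.
\]
Here $\|\cdot\|_*$ is a norm, since $H$ is positive definite with positive entries. With $P=P_j^{(k)}$ and $h=P^THP$ we get $\kappa_j^{(k)}=\|P\|_*^2/h\le1/\rho$. The first assertion follows from (\ref{kap}).

Let $H+\Delta$, $\widetilde P$ and $\widetilde h$ be the corresponding objects for $b$. By the Cauchy--Schwarz inequality, $|v^T\Delta w|\le\frac\rho8\|v\|_*\|w\|_*$. For $v=\widetilde P-P$, orthogonality gives
\[
\tfrac78\rho\|v\|_*^2\le v^T(H+\Delta)v=-v^T\Delta P\le\tfrac18\rho\|v\|_*\|P\|_* .
\]
Hence $\|\widetilde P\|_*\le\frac87\|P\|_*$. Also $\widetilde h\ge\frac78\widetilde P^TH\widetilde P\ge\frac78h$, because $P$ minimizes the quadratic form of $H$ among monic polynomials of degree $j$. As $b_i\le\frac98c_i$, the number $\kappa_j^{(k)}$ grows by a factor of at most $\frac98(\frac87)^3<2$. Now use (\ref{kap}) again.
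\end{proof}

\begin{theorem}\label{thB}
Let $c$ be positive and $16N^2\eps\le\rho$. Then no $\eps$-table breaks down. Its diagonal $0$ is the exact diagonal $0$ of a positive sequence $\wh c$, and
\[
|\wh c_i-c_i|\le2N^2\eps\,c_i\quad(0\le i\le N),\qquad
|\wh x-x|\le16N\eps\,\kappa(x)\,x .
\]
\end{theorem}

\begin{proof}
We have $\eps\le1/64$. Put $\theta=1.05\eps$, so that $|\log(1\pm\eps)|\le\theta$ and $|\log(1\pm2\eps)|\le2\theta$. Let $\mathcal B$ be the set of $b$ with $|\log(b_i/c_i)|\le N^2\theta$ for all $i$. On $\mathcal B$ we have $|b_i-c_i|\le2N^2\eps c_i\le\rho c_i/8$, so every $b\in\mathcal B$ is positive.

\textbf{Step 1: backward error.} The sequence (\ref{init}) satisfies $|\log(b_i/c_i)|\le N\theta$. Suppose that all the sequences produced so far are positive. In Lemma \ref{moves}(ii), the numbers $\wh q_j^{(k)}$ and $\wh e_{j-1}^{(k)}$ are then nonnegative with sum $\alpha_{j-1}$, and $0<\wh q_j^{(k-1)}<\alpha_{j-1}$ by (\ref{up}). So the next move changes the logarithm of its parameter by at most $2\theta$.

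The polynomials in (\ref{mom}) have nonnegative coefficients and degree at most $N-k$. Hence the moves of level $k$, or any initial part of them, change each $\log b_i$ by at most $2(N-k)\theta$ in total. Since
\[
N\theta+\sum_{k=1}^{N-1}2(N-k)\theta=N^2\theta,
\]
the new sequence lies in $\mathcal B$. By induction all the sequences do, and Lemma \ref{moves} gives the assertions about breakdown and about $\wh c$.

\textbf{Step 2: forward error.} Join $c$ to the sequence (\ref{init}) by a path that is linear in the $\log b_i$. Join the first and last sequences of each level by a path that is linear in the logarithms of the parameters of that level. The estimate of Step 1 shows that these paths stay in $\mathcal B$. By Lemma \ref{near}, the condition number along them is at most $2\kappa$, where $\kappa$ is the value of $\kappa(x)$ at $c$.

Use the definition of the condition number on the first path, and Lemma \ref{sens} on the others. This gives
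\[
|\log(\wh x/x)|\le2\kappa\big(N\theta+4(N-1)\theta\big)\le10.5\,N\eps\kappa .
\]
The right side is at most $21/32$, because $\kappa\le2/\rho$. Since $e^s-1\le1.5s$ on $[0,21/32]$, the result follows.
\end{proof}

\subsection{Rounding error bounds for arbitrary signs}

Without positivity there is cancellation in (\ref{mom}), and bounding the powers of $J$ by powers of $\|J\|$ would introduce an exponential factor. We avoid this by expressing the relevant entries of $J^r$ through the data.

\begin{lemma}\label{der}
Let $c$ be normal. For all indices for which the quantities are defined,
\begin{itemize}
\item[(i)] $\|P_j\|_2^2\le2\Lambda|h_j|$, \ $\|P_j\|_2\le\Lambda|h_j|$ \ and \ $\|P_j-z^j\|_2\le K$;
\item[(ii)] every entry of the {\tt qd} table has modulus at most $2K$;
\item[(iii)] the derivatives of (\ref{mom}) satisfy
\[
\Big|\frac{\partial c_{k+i}}{\partial\alpha_j}\Big|\le2K\|c\|_1,\qquad
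\Big|\beta_j\frac{\partial c_{k+i}}{\partial\beta_j}\Big|\le\sqrt2\,K^2\|c\|_1 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (\ref{inv}), $P_jP_j^T/h_j$ is the difference between $H_j^{-1}$ and $H_{j-1}^{-1}$ bordered by zeros, and $P_j/h_j$ is the last column of $H_j^{-1}$. The lower coefficients of $P_j$ are $-H_{j-1}^{-1}(c_{k+j},\dots,c_{k+2j-1})^T$.

(ii) Compare the coefficients of $z^{j-1}$ in (\ref{lax}). Each entry is a difference of two numbers that are either zero or lower coefficients of the polynomials.

(iii) Extend $L_k$ to all polynomials by (\ref{mom}), and put $\nu_{a,r}=L_k(z^rP_a)$. The relation $z^rP_a=\sum_l(J^r)_{al}P_l$ and orthogonality give
\[
(J^r)_{0a}=\nu_{a,r}/h_a,\qquad (J^r)_{a0}=\nu_{a,r}/c_k.
\]
Therefore, for $a\in\{j,j-1\}$,
\[
\frac{\partial c_{k+i}}{\partial J_{ja}}=c_k\sum_{r+s=i-1}(J^r)_{0j}(J^s)_{a0}=\frac1{h_j}\sum_{r+s=i-1}\nu_{j,r}\,\nu_{a,s}.
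\]
A term vanishes unless $r\ge j$ and $s\ge a$. In that case $j+r\le i$ and $a+s\le i$, so only the given coefficients $c_k,\dots,c_N$ occur. The Cauchy--Schwarz inequality and Young's convolution inequality bound the last sum by $\|c\|_1^2\|P_j\|_2\|P_a\|_2$.

For $a=j$, use the first inequality of (i). For $a=j-1$, use $\beta_j/h_j=1/h_{j-1}$, together with $\|P_{j-1}\|_2\le\Lambda|h_{j-1}|$ and $\|P_j\|_2\le\sqrt2K$.
\end{proof}

\begin{theorem}\label{thC}
Let $c$ be normal and $200N^3K^3\eps\le1$. Then no $\eps$-table breaks down. Its diagonal $0$ is the exact diagonal $0$ of a normal sequence $\wh c$, and
\[
\|\wh c-c\|_1\le21N^3K^2\eps\,\|c\|_1,\qquad|\wh x-x|\le200N^3K^3\eps\,|x| .
\]
\end{theorem}

\begin{proof}
We may assume that $\|c\|_1=1$. Let $\mathcal B$ be the ball $\|b-c\|_1\le1/(4K)$. Every Hankel block of $b-c$ has spectral norm at most $\|b-c\|_1$. So each $b\in\mathcal B$ is normal, with
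\[
\|b\|_1\le\tfrac54,\qquad\Lambda(b)\le\tfrac43K,\qquad K(b)\le\tfrac53K.
\]

\textbf{Step 1: backward error.} The sequence (\ref{init}) is within $(1+\eps)^N-1\le2N\eps$ of $c$. Carry out each move continuously, linearly in $\alpha_j$ or in $\log|\beta_j|$, and follow the resulting path for as long as it stays in $\mathcal B$.

By Lemmas \ref{moves} and \ref{der}(ii), a move changes $\alpha_j$ by at most $10K\eps$, or $\log|\beta_j|$ by at most $2\eps$. By Lemma \ref{der}(iii), it changes each $b_i$ by at most
\[
\max\Big\{2\cdot\tfrac53K\cdot\tfrac54\cdot10K\eps,\ \sqrt2\cdot\tfrac{25}9K^2\cdot\tfrac54\cdot2\eps\Big\}\le42K^2\eps.
\]
A move affects at most $N-1$ coefficients. The distance of the path from $c$ is thus at most
\[
2N\eps+\frac{N(N-1)}2\cdot42(N-1)K^2\eps\le21N^3K^2\eps<\frac1{4K}.
\]
So the path never reaches the boundary of $\mathcal B$, and Lemma \ref{moves} applies to all the moves.

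\textbf{Step 2: forward error.} Along the segment from $c$ to $\wh c$, formula (\ref{inv}) gives $\dot h_j=P_j^T\dot H_jP_j$. By Lemma \ref{der}(i),
\[
|\dot h_j/h_j|\le\tfrac83K\|\wh c-c\|_1\le56N^3K^3\eps .
\]
By (\ref{qh}), $\wh x/x>0$ and $|\log(\wh x/x)|\le112N^3K^3\eps\le0.56$. We conclude with $e^s-1\le1.5s$, as before.
\end{proof}

Replacing $c_i$ by $\lambda^ic_i$, with $\lambda\ne0$, multiplies the exact table and every $\eps$-table by $\lambda$. Theorems \ref{thB} and \ref{thC} may therefore be applied after the most favorable such scaling.

\section{Rounding error bounds of the {\tt Compqd} algorithm}\label{s5}

We can now state the main result, under the assumptions of Subsection \ref{s22} and the standing assumption of Section \ref{s3}.

\begin{theorem}\label{main}
Let $c$ be normal and $\eps=200u^2$. In each of the following cases {\tt Compqd} meets no zero divisor, and the floating-point number $x_h$ that it returns satisfies
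\[
\frac{|x_h-x|}{|x|}\le u+(1+u)\mathcal E .
\]
\begin{itemize}
\item[(a)] If $c$ is positive and $16N^2\eps\le\rho$, one can take $\mathcal E=16N\eps\,\kappa(x)$.
\item[(b)] If $200N^3K^3\eps\le1$, one can take $\mathcal E=200N^3K^3\eps$.
\item[(c)] If $4N^2\eps\cond_{\max}\le1$, one can take $\mathcal E=2N\eps\cond(x)$.
\end{itemize}
With $\eps=\gamma_3$, the same hypotheses imply that the standard {\tt qd} algorithm has relative error at most $\mathcal E$.
\end{theorem}

\begin{proof}
By Section \ref{s3}, $x_h=fl(\wh x)$, where $\wh x=g+w$ is the last entry of an $\eps$-table. Theorems \ref{thB}, \ref{thC} and \ref{thA}, respectively, exclude breakdown and give $|\wh x-x|\le\mathcal E|x|$. Finally, $|x_h-\wh x|\le u(1+\mathcal E)|x|$. The standard algorithm returns the last entry of a $\gamma_3$-table.
\end{proof}

\section{Sharpness, comparisons and applications}\label{s6}

\subsection{Sharpness}

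The following examples concern $\eps$-tables. They limit what can be deduced from Definition \ref{model}. We do not claim that the roundings of a particular run attain them.

\emph{The factor $\kappa$ in Theorem \ref{thB}.} Let $c$ be positive. The exact table of the data $c_i(1+(-1)^i\eps/3)$ is an $\eps$-table of $c$. By (\ref{alt}), its relative error in $x$ is $(\frac13+o(1))\eps\kappa(x)$ as $\eps\to0$.

\emph{The factor $N$ in Theorem \ref{thB}.} Consider the log-normal moments
\begin{equation}\label{logn}
c_i=4^{i^2}.
\end{equation}
After symmetric scaling to unit diagonal, each Hankel block has entries $4^{-(r-s)^2}$. Its off-diagonal row sums are below $0.51$, so it stays strictly diagonally dominant under relative perturbations of size $0.3$. Hence $\rho\ge0.3$, and $\kappa(x)<7$ for every $N$ by Lemma \ref{near}. On the other hand, the numbers
\[
\wh e_j^{(k)}=(1+\eps)^je_j^{(k)},\qquad\wh q_{j+1}^{(k)}=(1+\eps)^jq_{j+1}^{(k)}
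\]
form an $\eps$-table whose relative error in $x$ is at least $\lfloor N/2\rfloor\eps$. So $16N$ cannot be replaced by any $o(N)$.

\emph{The exponent of $K$ in Theorem \ref{thC}.} Let $c=\big(1,t,1,1,t+\frac2{1+t}\big)$ with $t\to0^+$. Then $c_1=t$ and $\det H_2^{(0)}=t(1-t^2)$, while all other blocks have determinants bounded away from zero. Thus $K$ is of order $1/t$. By (\ref{qh}),
\[
q_2^{(0)}=-\frac1{t(1+t)},\qquad x=e_2^{(0)}=-\frac{t^2}{1-t}.
\]
A single relative error $\eps$ in $q_2^{(0)}$ therefore causes a relative error of order $K^3\eps$ in $x$.

\subsection{Comparison with the earlier bound}

\begin{proposition}\label{growth}
Let $N=2m+1$, so that $x=q_{m+1}^{(0)}$.
\begin{itemize}
\item[(i)] If $c$ is positive, then $\cond(x)\ge3^m$.
\item[(ii)] If $c$ is normal, then $\cond(x)\ge4^mK^{-3\sqrt m-2}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) By (\ref{dd}), $0<e_j^{(k)}<q_j^{(k+1)}$, so $\cond(e_j^{(k)})\ge\cond(q_j^{(k+1)})$. Hence the smallest value of $\cond$ in a $q$-column at least triples from one such column to the next.

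(ii) Assume that $\|c\|_1=1$, and put $\varphi_j(k)=\log|h_j^{(k)}|$. Lemma \ref{der}(i) and the identity $h_j=L_k(z^jP_j)$ give $|\varphi_j(k)|\le\log K$. Let $F_j(k)=\log\cond(q_{j+1}^{(k)})$, let $T$ be the shift $k\mapsto k+1$, and let $A=(1+T)/2$.

In the recursion for $\cond$, keep only the two $e$-terms in the rule for $q$ and the two $q$-terms in the rule for $e$. The inequality of arithmetic and geometric means gives
\[
F_j\ge\log4+A^2F_{j-1}+A\big(A\log|q_j|-\log|e_j|\big).
\]
By (\ref{qh}), $\log|q_j|=(T-1)\varphi_{j-1}$ and $\log|e_j|=\varphi_j-T\varphi_{j-1}$. So $G_j=F_j+A\varphi_j$ satisfies
\[
G_j\ge\log4+A^2G_{j-1}+A(T-1)\tfrac{T+3}4\,\varphi_{j-1}.
\]
Since $F_0=0$, iteration yields
\[
F_m\ge m\log4-A\varphi_m+A^{2m+1}\varphi_0+\sum_{l=0}^{m-1}A^{2l+1}(T-1)\tfrac{T+3}4\,\varphi_{m-1-l}.
\]
The moduli of the coefficients of $A^r(T-1)$ add up to $2^{1-r}\binom r{\lfloor r/2\rfloor}\le2/\sqrt{r+1}$. As $\sum_{l<m}2/\sqrt{2l+2}\le3\sqrt m$, we get $F_m(0)\ge m\log4-(3\sqrt m+2)\log K$.
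\end{proof}

For the moments (\ref{logn}), the second term of (\ref{old}) is at least $3^mu^2$, while that of Theorem \ref{main}(a) is $\mathcal O(mu^2)$. Whenever $K$ is polynomial in $m$, the second term of (\ref{old}) is at least $4^{m-o(m)}u^2$, while that of Theorem \ref{main}(b) is a polynomial in $m$ times $u^2$.

\subsection{Computation of continued fractions}

The finite continued fraction built from diagonal $0$,
\[
\cfrac{c_0}{1-\cfrac{q_1^{(0)}z}{1-\cfrac{e_1^{(0)}z}{1-\cdots}}}\ ,
\]
has $c_0,\dots,c_N$ as its first Taylor coefficients \cite{Hen}. Let $c$ be positive and $16N^2\eps\le\rho$. By Theorem \ref{thB}, the computed diagonal is again positive, and its continued fraction reproduces every $c_i$ with relative error at most $2N^2\eps$. This error is $\mathcal O(N^2u)$ for {\tt qd} and $\mathcal O(N^2u^2)$ for the pairs computed by {\tt Compqd}. No condition number multiplies it.

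\subsection{Random coefficients}

In the first experiment of \cite{DBJC}, {\tt Compqd} is almost fully accurate on several hundred coefficients drawn uniformly from $(-1,1)$. We give an asymptotic explanation, in the style of the smoothed analysis of precision in \cite{SST}. The exponents are not optimized, and they are too large to cover that experiment itself.

\begin{corollary}\label{rand}
Let $c_0,\dots,c_N$ be independent random variables with values in $[-1,1]$ and densities bounded by $M$, and let $0<p<1$. With probability at least $1-p$, the following statements hold.
\begin{itemize}
\item[(i)] If $u\le10^{-7}N^{-27}(p/M)^3$, then {\tt Compqd} returns every entry beyond the first column with relative error at most $2u$.
\item[(ii)] If $N=2m+1$, then $\cond(x)\ge4^m(6N^8M/p)^{-3\sqrt m-2}$.
\end{itemize}
\end{corollary}

\begin{proof}
The determinant $f$ of a Hankel block is a nonzero polynomial in $c$, so $c$ is normal almost surely. Fix all coefficients except one that occurs in the block, say $c_i$. Then $f$ has degree at most $N$ in $c_i$. If $|f^{-1}\partial f/\partial c_i|>\tau$, then $c_i$ lies within $N/\tau$ of one of its zeros. This has probability at most $2N^2M/\tau$.

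There are $\sum_j(N-2j+1)(2j+1)\le(N+2)^3/8\le N^3$ choices of a block and a coefficient in it. Take $\tau=2N^5M/p$. With probability at least $1-p$, all these logarithmic derivatives have modulus at most $\tau$.

In that event, (\ref{inv}) shows that the coefficients of each $P_j^2/h_j$ have modulus at most $2\tau$. Comparing the $L^1$ and $L^2$ norms of $P_j^2$ on the unit circle gives
\[
\|P_j\|_2^2\le\|P_j^2\|_2\le2\tau\sqrt{N+1}\,|h_j|.
\]
By the first formula in (\ref{inv}),
\[
K\le(N+1)^{3/2}(N+2)\tau\le3N^3\tau=6N^8M/p.
\]
Proposition \ref{growth}(ii) now gives (ii). For (i), note that $K$ does not increase when $c$ is restricted to consecutive coefficients. Theorem \ref{main}(b) therefore applies to each entry, with $\mathcal E\le8.64\cdot10^6N^{27}(M/p)^3u^2\le0.864u$.
\end{proof}

For fixed $M$ and $p$, a working precision of $\mathcal O(\log N)$ bits thus suffices. By (ii), the bound (\ref{old}) for $x$ stays above $1$ until the precision reaches at least $(\frac12-o(1))N$ bits.

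\section{Conclusions}

The rounding errors on one diagonal of the {\tt qd} table are perturbations of one three-term recurrence, and they can be moved into the data. For Stieltjes moments that are not too close to losing positivity, this shows that {\tt qd} and {\tt Compqd} are componentwise backward stable. Their forward errors, before the final rounding, are within a factor $\mathcal O(N)$ of what a perturbation of the data of size $u$ or $u^2$, respectively, can cause. For arbitrary signs, the amplification of errors is at most cubic in $N$ and in $K$, as long as the resulting bound is small. For data that are not positive and have very ill-conditioned Hankel blocks under every scaling, we obtain only the smaller improvement in Theorem \ref{main}(c).

\end{document}
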